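\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\W}{\mathbf W}

\title{A Minimax-Optimal Pessimistic-Optimistic Algorithm for\\ Stochastic Linear Bandits with General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits with $K$ general constraints in the model of Liu, Li, Shi and Ying (2021). With feature dimension $d$ and a known Slater's constant $\delta$, their algorithm has regret $\tilde O((d+K^{0.75}/\delta)\sqrt\tau+K^3/\delta^3)$ in round $\tau$, and no constraint violation after $\tilde O(K^4/\delta^2+K^3/\delta^4)$ rounds. They left open the correct dependence on $K$, $d$ and $\delta$. We give an algorithm with regret
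$O\big((d+\sqrt{\log(3K)}/\delta)\sqrt\tau\big)$, with no hidden logarithmic factor, and no violation after $O(\log(3K)/\delta^2)$ rounds. From then on, the expected cost of each individual round is negative as well. The algorithm knows neither $\delta$ nor the horizon, and its time per round has the same order as theirs. For $K\ge2$ we prove that both rates are optimal up to universal constants. With $J\ge d$ actions, the term $d$ improves to $\sqrt{d\min\{d,\log J\}}$, which is again optimal.
\end{abstract}

\section{Introduction}
A learner who recommends items or assigns jobs usually has to respect budget, capacity or fairness requirements while it learns. Liu, Li, Shi and Ying \cite{LLSY} modeled this as follows. In round $t$ the learner sees a random context $c(t)$ from a countable set $\mathcal C$, together with the costs $W^{(k)}(c(t),j)$ of every action $j\in[J]$ for every constraint $k\in[K]$. It picks an action $A(t)$ and observes the reward
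\[
R(c(t),A(t))=r(c(t),A(t))+\eta(t),\qquad r(c,j)=\langle\theta_*,\phi(c,j)\rangle .
\]
The features $\phi(c,j)\in\mathbb R^d$ are known, $\theta_*$ is unknown, and $\eta(t)$ is noise. The distribution of the contexts and costs is unknown and has no parametric form. The goal is
\begin{align}
\max\ \E\left[\sum_{t=1}^T R(c(t),A(t))\right]\quad\text{subject to}\quad
\E\left[\sum_{t=1}^\tau W^{(k)}(c(t),A(t))\right]\le0,\quad\forall\,\tau\in[T],\ k\in[K].\label{eq:problem}
\end{align}
Assuming that some policy meets every constraint with margin $\delta$, the main theorem of \cite{LLSY} gives $\tilde O(\sqrt\tau)$ regret and satisfies the constraints from a round $\tau'$ that does not depend on $T$. Its authors asked whether their bounds are sharp in $K$, $d$ and $\delta$. This paper determines the sharp bounds.

\subsection*{Cumulative and per-round constraints}
The anytime cumulative constraint in \eqref{eq:problem} lets savings from early rounds pay for later excesses. A \emph{per-round} constraint asks for $\E[W^{(k)}(c(t),A(t))]\le0$ in each round separately. An \emph{anytime policy} constraint \cite{PGBJ} asks for this conditionally on the past, with high probability. After an initial period, our algorithm meets the first two requirements. With a larger safety factor it also meets the third, at the price of a factor $\log\log\tau$ in the regret for a fixed confidence level.

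\subsection*{Main Contributions}
The table compares our bounds with Theorem 1 of \cite{LLSY}. It takes $\|\theta_*\|\le1$, $K\ge2$, small $\delta$, and the worst case over $J$. The last column applies to all algorithms, including those that know $\delta$. Its regret entry is for large $\tau$ and algorithms with zero violation in round $\tau$.

\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}\hline
&\cite{LLSY}&Theorem \ref{thm:main}&Theorem \ref{thm:lower}\\\hline
Regret&$\tilde O\big((d+\frac{K^{0.75}}\delta)\sqrt\tau+\frac{K^3}{\delta^3}\big)$&$O\big((d+\frac{\sqrt{\log K}}\delta)\sqrt\tau\big)$&$\Omega\big((d+\frac{\sqrt{\log K}}\delta)\sqrt\tau\big)$\\\hline
$\tau'$&$\tilde O\big(\frac{K^4}{\delta^2}+\frac{K^3}{\delta^4}\big)$&$O\big(\frac{\log K}{\delta^2}\big)$&$\Omega\big(\frac{\log K}{\delta^2}\big)$\\\hline
Violation per constraint&$\tilde O\big(\frac{K^{2.5}}{\delta}+\frac{K^2}{\delta^2}\big)$&$O\big(\frac{\log K}{\delta}\big)$&$\Omega\big(\frac{\log K}{\delta}\big)$\\\hline
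Uses $\delta$ and $T$&yes&no&\\\hline
\end{tabular}
\end{center}

The regret bound has no factor $\log\tau$. The step that removes it is a self-bounding inequality for a weighted elliptical potential, which remains valid in the presence of dual variables (Appendix \ref{app:opt}). The lower bounds in $K$ and $\delta$ use only three actions and known rewards, so these terms come from the constraints alone.

\subsection*{Related Work}
Exponential weights on the constraints are a standard way to obtain a logarithmic dependence on $K$ \cite{AD}. The closest later result is that of Slivkins, Zhou, Sankararaman and Foster \cite{SZSF}. For known $\delta$ they obtain $\tilde O(\sqrt T/\delta)$ regret with such a dependence, and a variant has zero violation at the horizon. Guo and Liu \cite{GL} removed the need to know $\delta$. Guo, Zu and Liu \cite{GZL} obtained $\tilde O(\sqrt T)$ regret and violation without Slater's condition, and Ben Yahmed \cite{BY} added instance-dependent logarithmic regret. Pandit, Ganguly and Ghosh \cite{PGG} bounded the sum of the per-round violations of one constraint by $\tilde O(\sqrt T)$. These papers learn the costs from bandit feedback, which is harder than the model of \cite{LLSY} studied here. When both rewards and costs are seen before acting, Chiefari et al.\ \cite{CSCM} obtain $\tilde O(\sqrt T)$ regret and violation with unknown $\delta$. Per-round safety from the first round is possible given a known safe action \cite{PGBJ}. To our knowledge, no earlier result determines the optimal zero-violation regret or the optimal $\tau'$ in the model of \cite{LLSY}.

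Without constraints, LinUCB has regret $O(d\sqrt T\log T)$ \cite{APS}. Gopalan \cite{Gop} recently obtained $O(d\sqrt T)$ efficiently for linear bandits over a compact action set. Theorem \ref{thm:main} includes that rate for finite action sets drawn i.i.d.\ from an unknown distribution.

Several ingredients of our algorithm are borrowed. Simulating an optimistic algorithm on contexts and then playing the mixture of its iterates, with a ridge of order $\log d$, follows Zanette et al.\ \cite{ZDLB}. Bonuses computed from counterfactual actions are due to Xu and Zeevi \cite{XZ}. The induction over epochs follows \cite{Monster,SX}. Estimating Slater's constant appears in \cite{CCMRG,ZS}, and moving towards a safe point to restore feasibility is common; see, for example, \cite{GS}.

\medskip\noindent{\bf Notation.} Logarithms are natural, $x^+=\max\{x,0\}$, $\|x\|_M^2=x^\dag Mx$, and $\preceq$ is the semidefinite order. The letter $C$ denotes a universal constant that may change between occurrences, and $O(\cdot)$ hides only universal constants. Given a bound $m\ge\|\theta_*\|$, we put
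\[
L=\log(3K),\qquad\rho=\log(3d),\qquad\ell=\min\{d,\log(2J)\}+m^2\rho .
\]

\section{A Pessimistic-Optimistic Mixture Algorithm}\label{sec:alg}
Let $Z(t)=(c(t),\W(t))$ be what the learner sees before acting. Here $\W(t)$ is the $K\times J$ cost matrix, and $\W_j$ denotes column $j$ of such a matrix. A \emph{policy} $\pi$ is a measurable map from pairs $(c,\W)$ to distributions on $[J]$. For a fresh pair $(c,\W)$ and $j\sim\pi(c,\W)$, define
\[
r(\pi)=\E[r(c,j)],\qquad w(\pi)=\E[\W_j],\qquad S(\pi)=\E[\phi(c,j)\phi(c,j)^\dag],\qquad v(\pi)=\max_{k}\big(w^{(k)}(\pi)\big)^+ .
\]
For an estimate $\hat r$ of $r$, define $\hat r(\pi)$ in the same way. If $\pi$ or $\hat r$ is random, it is held fixed in these expectations.

The algorithm works in epochs of doubling length and plays one policy throughout each epoch. Meanwhile it runs two simulations, called \emph{passes}, on the incoming observations. The pessimistic pass ignores rewards. It produces a policy $\pi^-$ with nearly the largest possible margin, and an estimate $\hat\delta$ of that margin. The optimistic pass maximizes a Lagrangian with an exploration bonus and multipliers of total size at most $2/\hat\delta$. It produces a policy $\pi^+$ that is nearly optimal and nearly feasible. The next epoch plays $\pi^+$, mixed with enough $\pi^-$ to cancel its violation.

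\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf A Pessimistic-Optimistic Mixture Algorithm}
\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf Initialization:} any policy $\pi_0$, and safety factors $a_h=160$. Ties go to the smallest index.

\noindent For epochs $h=0,1,2,\dots$
\begin{itemize}[leftmargin=*]
\item {\bf Set:} $n=2^h$, $\alpha=\sqrt{L/n}$, $\beta=\sqrt{d\ell/n}$ and $\kappa=\beta/d$.

\item {\bf Play:} use $\pi_h$ for $2n$ rounds, with fresh randomization in each round.

\item {\bf Reward Estimate:} with $\phi(t)=\phi(c(t),A(t))$ and sums over the first $n$ rounds of the epoch, let
\[
\Sigma=\rho\I+\sum_t\phi(t)\phi(t)^\dag,\qquad\hat\theta=\Sigma^{-1}\sum_t\phi(t)R(c(t),A(t)).
\]
Let $\hat r(c,j)$ be $\langle\hat\theta,\phi(c,j)\rangle$ clipped to $[0,1]$.

\item {\bf First Pass (Pessimistic):} let $Z_1,\dots,Z_n$ be the first $n$ observations of the epoch. For $i=1,\dots,n$, define a distribution $\lambda_i$ on $[K]$ and a deterministic policy $\sigma_i$ by
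\begin{equation}
\lambda_i^{(k)}\propto\exp\Big(\alpha\sum_{i'<i}y_{i'}^{(k)}\Big),\qquad\sigma_i(c,\W)=\argmin_j\,\langle\lambda_i,\W_j\rangle,\label{eq:weights}
\end{equation}
and let $y_i$ be the cost vector of action $\sigma_i(Z_i)$ in $Z_i$. Set
$\pi^-=\frac1n\sum_i\sigma_i$ and $\hat\delta=-\frac1n\sum_i\langle\lambda_i,y_i\rangle$.

\item {\bf Mixing Weight:} if $\hat\delta>0$, let $\hat u=\beta+\alpha/\hat\delta$. If also $a_h\hat u\le1/2$, set $q=a_h\hat u$. In all other cases set $q=1$ and $\pi_{h+1}=\pi^-$, and skip the next two steps.

\item {\bf Second Pass (Optimistic):} let $Z_1,\dots,Z_n$ now be the last $n$ observations of the epoch. Add a constraint $k=0$ whose costs are all zero, and set $M_0=\rho\I$. For $i=1,\dots,n$, define $\lambda_i$ on $\{0,\dots,K\}$ as in \eqref{eq:weights}, using the cost vectors of this pass, and let
\[
\sigma_i(c,\W)=\argmax_j\Big\{\hat r(c,j)+\kappa\,i\,\|\phi(c,j)\|^2_{M_{i-1}^{-1}}-\frac2{\hat\delta}\langle\lambda_i,\W_j\rangle\Big\}.
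\]
Let $y_i$ and $\phi_i$ be the cost vector and the feature of action $\sigma_i(Z_i)$ in $Z_i$, and let $M_i=M_{i-1}+\phi_i\phi_i^\dag$. Set $\pi^+=\frac1n\sum_i\sigma_i$.

\item {\bf Policy Update:} $\pi_{h+1}=(1-q)\pi^++q\pi^-$.
\end{itemize}
\hrule\vspace{0.15in}

The actions $\sigma_i(Z_i)$ are only simulated. Each round requires one step of a pass and the evaluation of one stored, randomly chosen $\sigma_i$. With rank-one updates of the inverses, this takes $O(J(d^2+K))$ operations, as in \cite{LLSY}. Storing the $\sigma_i$ takes $O(t(d^2+K))$ memory in round $t$, which is more than \cite{LLSY} needs.

\section{Main Results: Regret and Constraint Violation Bounds}

\subsection{Baselines and Assumptions}
We use the assumptions of \cite{LLSY}, with the conditioning made explicit.

\begin{assumption}\label{as:r}
For all $c$ and $j$, $r(c,j)\in[0,1]$ and $\|\phi(c,j)\|\le1$. Also $\|\theta_*\|\le m$. Given everything up to and including the choice of $A(t)$, the noise $\eta(t)$ has mean zero and is $1$-subGaussian.
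\end{assumption}
\begin{assumption}\label{as:w}
Each $Z(t)$ is drawn from one fixed distribution, independently of the past. All costs lie in $[-1,1]$.
\end{assumption}
\begin{assumption}[Slater's condition]\label{as:s}
There are $\delta\in(0,1]$ and a policy $\pi^{\rm in}$ with $w^{(k)}(\pi^{\rm in})\le-\delta$ for all $k\in[K]$.
\end{assumption}

\noindent{\bf Regret baseline:} let $r^*=\max\{r(\pi):v(\pi)=0\}$. The set of vectors $(r(\pi),w(\pi))$ is compact, by weak-$*$ compactness of the set of policies, so some $\pi^*$ attains the maximum. The baseline of \cite{LLSY} is the same maximum over policies that depend on $c$ only. It is at most $r^*$, so our upper bounds also hold against it. The two baselines coincide in our lower bounds.

\subsection{Regret and Constraint Violation Bounds}
Write $\bar w^{(k)}_t=\E[W^{(k)}(c(t),A(t))]$. The regret and the largest violation are
\[
\mathcal R(\tau)=\tau r^*-\E\left[\sum_{t=1}^\tau R(c(t),A(t))\right],\qquad
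\mathcal V_{\max}(\tau)=\max_{k\in[K]}\left(\sum_{t=1}^\tau\bar w_t^{(k)}\right)^+ .
\]
The violation $\mathcal V(\tau)$ of \cite{LLSY} has a sum over $k$ in place of the maximum, so $\mathcal V_{\max}\le\mathcal V\le K\mathcal V_{\max}$.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that, under Assumptions \ref{as:r}--\ref{as:s}, the mixture algorithm satisfies, for every $\tau\ge1$,
\[
\mathcal R(\tau)\le C_0\left(\sqrt{d\ell}+\frac{\sqrt L}\delta\right)\sqrt\tau,\qquad
\mathcal V_{\max}(\tau)\le\left(\frac{C_0L}\delta-\sqrt{L\tau}\right)^+ .
\]
In particular, $\mathcal V(\tau)=0$ for $\tau\ge\tau':=C_0^2L/\delta^2$. Moreover, for every $k\in[K]$,
\[
\bar w_t^{(k)}\le-\sqrt{L/t}\quad\text{for all }t\ge\tau',\qquad\text{and}\qquad\sum_{t=1}^\infty\big(\bar w_t^{(k)}\big)^+\le\frac{C_0L}\delta .
\]
\end{theorem}

For $m\le1$ we have $\ell=O(\min\{d,\log(2dJ)\})$, which gives the rates in the abstract.

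\medskip\noindent{\bf Dependence on Slater's constant.} Since the algorithm does not use $\delta$, the bounds hold with the largest valid $\delta$. The factor $1/\delta$ does not multiply the dimension, and $\tau'$ does not depend on $d$, $J$ or $m$.

\medskip\noindent{\bf Sharpness of the bounds.} The next theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $J\ge3$, $d\ge1$, $m=1$, $0<\delta\le1/30$ and $\tau\ge1$. Fix any algorithm, which may know these parameters. Each of the following holds on some instance that satisfies Assumptions \ref{as:r}--\ref{as:s}.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal V_{\max}(\tau)+2\delta\,\mathcal R(\tau)\ge\frac1{20}\min\{\delta\tau,\sqrt{\tau\log K}\}$.
\item If $\tau\le\log K/(1568\,\delta^2)$, then $\mathcal V_{\max}(\tau)\ge\delta\tau$.
\item If $d\ge2$ and $\tau\ge d^2$, then $\mathcal R(\tau)\ge\frac1{12}\sqrt{d\tau\min\{d,\log J\}}$.
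\end{enumerate}
\end{theorem}

Part (c) is the familiar unconstrained bound (cf.\ \cite{DHK,LWZ}), included for completeness. Part (b) shows that $\tau'$ has the optimal order, and so does the peak violation $O(L/\delta)$ once $\log K\ge1568\delta^2$. By part (a), pushing the violation below a small multiple of $\sqrt{\tau\log K}$ forces a factor $1/\delta$ into the regret. Combining the two theorems gives the minimax rate.

\begin{corollary}\label{cor:minimax}
Let $m=1$, $K\ge2$, $J\ge\max\{3,d\}$, $\delta\le1/30$ and $\tau\ge\max\{d^2,\tau'\}$. Among algorithms with $\mathcal V(\tau)=0$ on every instance, the smallest worst-case regret is
\[
\Theta\left(\sqrt{d\tau\min\{d,\log J\}}+\frac{\sqrt{\tau\log K}}\delta\right).
\]
\end{corollary}

\subsection{A High Probability Bound on Constraint Violation}
Larger safety factors control the policies actually played and the costs actually incurred. The proof is in Appendix \ref{app:hp}.

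\begin{corollary}\label{cor:hp}
Fix $\chi\in(0,1)$ and put $\psi(\tau)=\log(3\log(3\tau)/\chi)$. Run the algorithm with $a_h=160b_h$, where $b_h=1+\log(40(h+1)^2/\chi)$. With probability at least $1-\chi$, the following holds simultaneously for all $\tau$ with $\tau\ge CL\psi(\tau)^2/\delta^2$: the policy $\pi$ played in round $\tau$ has $v(\pi)=0$, and
\[
\sum_{t=1}^\tau W^{(k)}(c(t),A(t))\le0\qquad\text{for all }k\in[K].
\]
Furthermore, $\mathcal R(\tau)\le C\psi(\tau)(\sqrt{d\ell}+\sqrt L/\delta)\sqrt\tau$ for all $\tau\ge1$.
\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
All claims become stronger as $\delta$ grows, so we take $\delta=-\min_\pi\max_{k\in[K]}w^{(k)}(\pi)$. We add a subscript $h$ to quantities of epoch $h$ when needed, and put
\[
u_h=\beta_h+\alpha_h/\delta .
\]
The idea is that $\pi^+$ loses $O(u_h)$ in reward and violates the constraints by $O(\delta u_h)$. The policy $\pi^-$ has margin about $\delta$, so a weight of order $u_h$ on it removes the violation and costs another $O(u_h)$ in reward. The main work is to show that $\pi^+$ explores enough for the next reward estimate.

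A round $t$ in epoch $h+1$ satisfies $4n_h-1\le t\le8n_h-2$, so
\begin{equation}
3n_h\le t\le8n_h.\label{eq:time}
\end{equation}
For any policy $\pi$, put $s=v(\pi)/(v(\pi)+\delta)$ and $\pi'=(1-s)\pi+s\pi^{\rm in}$. Since $r$ and $\hat r$ take values in $[0,1]$,
\begin{equation}
v(\pi')=0,\qquad r(\pi')\ge r(\pi)-s,\qquad\hat r(\pi')\ge\hat r(\pi)-s.\label{eq:repair}
\end{equation}

Call a random variable $\Gamma\ge1$ \emph{light} if $\Prob(\Gamma>1+x)\le4e^{-x}$ for all $x\ge0$. Then $\E\Gamma\le2+\log4\le4$. Let $\mathcal H_h$ be the history up to the middle of epoch $h$. It determines $\hat r_h$, $\hat\delta_h$, $\pi_h^-$ and $q_h$. The following lemmas concern a fixed epoch $h$ and are proved in Appendices \ref{app:pess}--\ref{app:est}.

\begin{lemma}\label{lem:pess}
There is a light, $\mathcal H_h$-measurable $\Gamma^-$ such that any two of the numbers $\delta$, $\hat\delta$ and $-\max_{k\in[K]}w^{(k)}(\pi^-)$ differ by at most $6\alpha\Gamma^-$.
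\end{lemma}

When $q<1$, define the penalized value and the uncertainty of a policy by
\[
F(\pi)=\hat r(\pi)-\frac2{\hat\delta}v(\pi),\qquad U(\pi)=\frac{\kappa n}2\tr\big(M_n^{-1}S(\pi)\big).
\]

\begin{lemma}\label{lem:opt}
On the event $q<1$ there is a $\Gamma^+$, light conditionally on $\mathcal H_h$, such that
\begin{enumerate}[label=(\alph*)]
\item $M_n\preceq2nS(\pi^+)+2\rho\Gamma^+\I$;
\item $F(\pi)+U(\pi)\le F(\pi^+)+28\Gamma^+\hat u$ for all policies $\pi$ simultaneously;
\item $v(\pi^+)\le28\Gamma^+\hat\delta\hat u+6\alpha\Gamma^-$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:est}
On the event $q_h<1$ there is an $N_h\ge0$ with $\E[N_h\mid\mathcal H_h]\le600\beta_h$ such that, for all policies $\pi$ simultaneously,
\[
|\hat r_{h+1}(\pi)-r(\pi)|\le\tfrac15U_h(\pi)+N_h .
\]
\end{lemma}

\subsection{Regret Bound}\label{sec:regret}
Here we allow any nondecreasing deterministic sequence $a_h\ge160$. Define the gap of a policy by
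\[
g(\pi)=r^*-r(\pi)+\frac4\delta v(\pi).
\]
By \eqref{eq:repair}, $r(\pi)\le r^*+v(\pi)/\delta$, so $g\ge0$. Also $g(\pi^*)=0$.

Let $\mathcal G_h=\{|\hat\delta_h-\delta|\le\delta/2,\ q_h<1\}$, which belongs to $\mathcal H_h$. The first condition implies $\hat u_h\le2u_h$, and therefore implies the second if $4a_hu_h\le1$. Lemma \ref{lem:pess} and Markov's inequality give
\begin{equation}
\Prob(\mathcal G_h^c)\le48\alpha_h/\delta+4a_hu_h\le Ca_hu_h.\label{eq:bad}
\end{equation}
Set $Y_h=28\Gamma_h^+\hat u_h+4v(\pi_h^+)/\delta$ on $\mathcal G_h$, and $Y_h=0$ elsewhere. On $\mathcal G_h$ we have $\hat\delta\hat u=\alpha+\hat\delta\beta\le\frac32\delta u_h$. Lemma \ref{lem:opt}(c) then gives $Y_h\le(224\Gamma_h^++24\Gamma_h^-)u_h$ there, so $\E Y_h\le Cu_h$.

Define $X_0=1$ and
\[
X_{h+1}=\begin{cases}\frac25X_h+\frac15Y_h+N_h&\text{on }\mathcal G_h,\\1&\text{otherwise.}\end{cases}
\]
We show by induction that
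\begin{equation}
|\hat r_h(\pi)-r(\pi)|\le\tfrac14g(\pi)+X_h\qquad\text{for all }\pi.\label{eq:inv}
\end{equation}
The left side is at most $1$, which settles $h=0$ and the induction step outside $\mathcal G_h$. On $\mathcal G_h$, use Lemma \ref{lem:opt}(b) with $F(\pi_h^+)\le\hat r_h(\pi_h^+)$ and $2/\hat\delta_h\le4/\delta$, and then \eqref{eq:inv}:
\begin{align}
U_h(\pi)&\le\hat r_h(\pi_h^+)-\hat r_h(\pi)+\tfrac4\delta v(\pi)+28\Gamma_h^+\hat u_h\nonumber\\
&\le r(\pi_h^+)-r(\pi)+\tfrac4\delta v(\pi)+\tfrac14g(\pi_h^+)+\tfrac14g(\pi)+2X_h+28\Gamma_h^+\hat u_h\nonumber\\
&=\tfrac54g(\pi)-\tfrac34g(\pi_h^+)+2X_h+Y_h.\label{eq:key}
\end{align}
Since $g(\pi_h^+)\ge0$, inserting \eqref{eq:key} into Lemma \ref{lem:est} proves \eqref{eq:inv} for $h+1$.

By \eqref{eq:bad} and the bounds on $Y_h$ and $N_h$, we have $\E X_{h+1}\le\frac25\E X_h+Ca_hu_h$. Because $u_0\ge1$, $a_hu_h\le\sqrt2\,a_{h+1}u_{h+1}$ and $2\sqrt2/5<1$, it follows that $\E X_h\le Ca_hu_h$ for all $h$.

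Taking $\pi=\pi^*$ in \eqref{eq:key} gives $g(\pi_h^+)\le\frac43(2X_h+Y_h)$ on $\mathcal G_h$. On the same event $q_h\le2a_hu_h$ and $r^*-r(\pi_{h+1})\le q_h+g(\pi_h^+)$. Hence
\begin{equation}
\E[r^*-r(\pi_{h+1})]\le\Prob(\mathcal G_h^c)+2a_hu_h+\tfrac43\E[2X_h+Y_h]\le Ca_hu_h.\label{eq:perround}
\end{equation}
The left side is the expected regret of each round in epoch $h+1$. Epoch $0$ has two rounds. With $a_h=160$ and \eqref{eq:time}, we obtain
\[
\mathcal R(\tau)\le2+C\left(\sqrt{d\ell}+\frac{\sqrt L}\delta\right)\sum_{t=1}^\tau\frac1{\sqrt t}\le C\left(\sqrt{d\ell}+\frac{\sqrt L}\delta\right)\sqrt\tau .
\]

\subsection{Constraint Violation Bound}
Fix $k\in[K]$. If $q<1$, Lemmas \ref{lem:pess} and \ref{lem:opt}(c) give
\[
w^{(k)}(\pi_{h+1})\le(1-q)\big(28\Gamma^+\hat\delta\hat u+6\alpha\Gamma^-\big)+q\big(-\hat\delta+6\alpha\Gamma^-\big).
\]
If $q=1$, then $\pi_{h+1}=\pi^-$ and Lemma \ref{lem:pess} applies directly. Thus
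\begin{equation}
w^{(k)}(\pi_{h+1})\le6\alpha\Gamma^--\begin{cases}(a_h-28\Gamma^+)\,\hat\delta\hat u&\text{if }q<1,\\\delta&\text{if }q=1.\end{cases}\label{eq:cost}
\end{equation}
When $q<1$, the product $\hat\delta\hat u$ is $\mathcal H_h$-measurable and at least $\alpha$, and $\E[a_h-28\Gamma^+\mid\mathcal H_h]\ge48$. So for $t$ in epoch $h+1$,
\[
\bar w_t^{(k)}=\E[w^{(k)}(\pi_{h+1})]\le24\alpha_h-\min\{48\alpha_h,\delta\}.
\]
Let $t_0=8\cdot48^2L/\delta^2$. By \eqref{eq:time}, $\sqrt{3L/t}\le\alpha_h\le\sqrt{8L/t}$, and therefore
\[
\bar w_t^{(k)}\le68\sqrt{L/t}\quad\text{for all }t,\qquad\bar w_t^{(k)}\le-41\sqrt{L/t}\quad\text{for }t\ge t_0 .
\]
(The first bound is trivial for $t\le2$.) Summing over $t$ gives
\[
\sum_{t=1}^\infty\big(\bar w_t^{(k)}\big)^+\le136\sqrt{Lt_0},\qquad\sum_{t=1}^\tau\bar w_t^{(k)}\le218\sqrt{Lt_0}-41\sqrt{L\tau}.
\]
As $\sqrt{Lt_0}=48\sqrt8\,L/\delta$, the theorem follows for large enough $C_0$.\qed

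\section{Conclusions and Extensions}
For two or more constraints and an unrestricted number of actions, we have found the optimal zero-violation regret and the optimal time to reach zero violation in the model of \cite{LLSY}, up to universal constants. One efficient algorithm attains both without knowing $\delta$.

Some questions remain. For $J<d$, our bounds on the reward-learning term differ by a factor $O(\sqrt{\log d/\log J})$. The lower bounds in $\delta$ do not cover $K=1$, and we do not claim that the bound $O(KL/\delta)$ on the summed violation $\mathcal V$ is sharp. Corollary \ref{cor:hp} is uniform in time at a chosen confidence level, and it does not imply the stretched-exponential tail at a single round in \cite[Corollary 1]{LLSY}. We have not treated costs that are revealed only after the action. Finally, our constants are large and we have not tried to reduce them.

\appendix

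\section{Standard Inequalities}\label{app:tools}
Sequences below have length $n$ and are adapted, $\E_{i-1}$ is the expectation given the past, and $x\ge0$.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Maximal Hoeffding--Azuma inequality} \cite[Appendix A]{CL}. If $|y_i|\le b$, then with probability at least $1-e^{-x}$ all partial sums of $y_i-\E_{i-1}y_i$ are at most $b\sqrt{2nx}$.

\item \emph{Exponential weights} \cite[Theorem 2.2]{CL}. If $y_i\in[-1,1]^N$ and $\lambda_i$ is as in \eqref{eq:weights}, then
$\max_k\sum_iy_i^{(k)}-\sum_i\langle\lambda_i,y_i\rangle\le(\log N)/\alpha+n\alpha/2$.

\item \emph{Matrix Chernoff bounds.} If $0\preceq G_i\preceq\I$ are $d\times d$ matrices and $\bar G_i=\E_{i-1}G_i$, then each of
\[
\sum_iG_i\preceq2\sum_i\bar G_i+(\log d+x)\I,\qquad\sum_i\bar G_i\preceq2\sum_iG_i+2(\log d+x)\I
\]
holds with probability at least $1-e^{-x}$.
\end{enumerate}
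To obtain (F3), use the inequality $\E\tr\exp\big(\sum_i(\pm G_i-\log\E_{i-1}e^{\pm G_i})\big)\le d$ from \cite{Tropp}. Then apply $\log\E_{i-1}e^{G_i}\preceq2\bar G_i$ or $\log\E_{i-1}e^{-G_i}\preceq-\bar G_i/2$, the monotonicity of the trace exponential, and Markov's inequality.

We record one consequence. For either pass, with output $\bar\pi=\frac1n\sum_i\sigma_i$, let
\[
\mu=\frac1n\sum_i\langle\lambda_i,w(\sigma_i)\rangle,\qquad D=\max_kw^{(k)}(\bar\pi)-\mu,
\]
where $k$ ranges over the constraints used in that pass. Conditionally on the history before the pass,
\begin{equation}
\Prob\big(D>4.5\alpha(1+x)\big)\le e^{-x}.\label{eq:D}
\end{equation}
Indeed, by (F2) the average over $i$ of $y_i^{(k)}-\langle\lambda_i,y_i\rangle$ is at most $1.5\alpha$ for every $k$. Since $\E_{i-1}y_i=w(\sigma_i)$, the conditional means of these terms average to $w^{(k)}(\bar\pi)-\mu$. By (F1) with $b=2$, the second average exceeds the first by at most $2\sqrt{2L(1+x)/n}\le3\alpha(1+x)$ for all $k$, except with probability $(K+1)e^{-L(1+x)}\le e^{-x}$.

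\section{Proof of Lemma \ref{lem:pess}}\label{app:pess}
Since $\sigma_i$ minimizes the weighted cost at every observation, $\langle\lambda_i,w(\sigma_i)\rangle\le\langle\lambda_i,w(\pi^{\rm in})\rangle\le-\delta$. As $\delta$ is the largest margin,
\[
\mu\le-\delta\le\max_{k\in[K]}w^{(k)}(\pi^-)=\mu+D .
\]
By (F1), $|\hat\delta+\mu|\le1.5\alpha(1+x)$ except with probability $2e^{-L(1+x)}\le e^{-x}$. Together with \eqref{eq:D}, this shows that
\[
\Gamma^-=\max\left\{1,\frac D{4.5\alpha},\frac{|\hat\delta+\mu|}{1.5\alpha}\right\}
\]
is light. The numbers $-\delta$, $-\hat\delta$ and $\max_kw^{(k)}(\pi^-)$ all lie in $[\mu-1.5\alpha\Gamma^-,\mu+4.5\alpha\Gamma^-]$.\qed

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}
Condition on $\mathcal H_h$, with $q<1$. Then $\hat r$ and $\hat\delta>0$ are fixed, and the observations of the second pass are i.i.d. Put
\[
H_i=iM_{i-1}^{-1},\qquad\bar H=\frac1n\sum_iH_i,\qquad B=\frac\kappa n\sum_i\tr\big(H_iS(\sigma_i)\big),\qquad z_i=\|\phi_i\|^2_{M_{i-1}^{-1}}\in[0,1].
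\]
Thus $B=\kappa\sum_i\E_{i-1}[\frac inz_i]$ is the average expected bonus. Let $\Gamma^+$ be the smallest number at least $1$ for which
\begin{equation}
D\le4.5\alpha\Gamma^+,\qquad M_n\preceq2nS(\pi^+)+2\rho\Gamma^+\I,\qquad B\le2\kappa\Big(\sum_i\frac inz_i+\Gamma^+\Big).\label{eq:three}
\end{equation}
With $1+x$ in place of $\Gamma^+$, each inequality fails with probability at most $e^{-x}$. For the first this is \eqref{eq:D}. For the second it is (F3) with $G_i=\phi_i\phi_i^\dag$, because $\sum_i\bar G_i=nS(\pi^+)$. For the third it is (F3) in dimension one. So $\Gamma^+$ is light, and (a) holds.

\medskip\noindent{\bf Comparison with an arbitrary policy.} The policy $\sigma_i$ maximizes its score at every observation. Hence, for all $\pi$,
\[
\hat r(\pi)+\kappa\tr(H_iS(\pi))-\frac2{\hat\delta}\langle\lambda_i,w(\pi)\rangle\le\hat r(\sigma_i)+\kappa\tr(H_iS(\sigma_i))-\frac2{\hat\delta}\langle\lambda_i,w(\sigma_i)\rangle .
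\]
Because of the added zero constraint, $v(\pi)=\max_{0\le k\le K}w^{(k)}(\pi)$. So $\langle\lambda_i,w(\pi)\rangle\le v(\pi)$ and $\mu=v(\pi^+)-D$. Averaging over $i$ and writing $D'=2D/\hat\delta$, we get
\begin{equation}
F(\pi)+\kappa\tr(\bar HS(\pi))\le F(\pi^+)+B+D'\qquad\text{for all }\pi.\label{eq:compare}
\end{equation}
This holds on every sample path, so we may take $\pi=\pi^+$:
\begin{equation}
\kappa\tr(\bar HS(\pi^+))\le B+D'.\label{eq:self}
\end{equation}

\medskip\noindent{\bf Bounding $B$ in terms of itself.} The usual elliptical potential argument would lose a factor $\log n$ here. We use \eqref{eq:self} to avoid it. We have $z_i\le2\log(1+z_i)=2(\log\det M_i-\log\det M_{i-1})$. Summation by parts gives
\begin{equation}
\sum_i\frac inz_i\le\frac2n\sum_i\log\det(M_{i-1}^{-1}M_n).\label{eq:abel}
\end{equation}
A $d\times d$ matrix $G$ with positive eigenvalues satisfies $\log\det G\le s\tr G-d+d\log(1/s)$ for every $s>0$. Take $s=i/(16n)$, and use (a) and $\rho\tr M_{i-1}^{-1}\le d$:
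\[
\log\det(M_{i-1}^{-1}M_n)\le\frac18\tr(H_iS(\pi^+))+\frac{d\,\Gamma^+}8-d+d\log\frac{16n}i .
\]
Since $\frac1n\sum_i\log(n/i)\le1$ and $\frac18+\log16\le3$, the right side of \eqref{eq:abel} is at most $\frac14\tr(\bar HS(\pi^+))+6d\Gamma^+$. Now \eqref{eq:three}, \eqref{eq:self} and $\kappa d=\beta$ give
\[
B\le\frac\kappa2\tr(\bar HS(\pi^+))+14\beta\Gamma^+\le\frac{B+D'}2+14\beta\Gamma^+ .
\]
Therefore
\[
B+D'\le28\beta\Gamma^++2D'\le\big(28\beta+18\alpha/\hat\delta\big)\Gamma^+\le28\Gamma^+\hat u .
\]
Finally $\bar H\succeq\frac n2M_n^{-1}$, because $M_{i-1}\preceq M_n$. So \eqref{eq:compare} implies (b).

\medskip\noindent{\bf Violation of $\pi^+$.} Write $v=v(\pi^+)$. Apply (b) to the policy that \eqref{eq:repair} builds from $\pi^+$, and drop $U\ge0$:
\[
\frac{2v}{\hat\delta}\le\frac v{v+\delta}+28\Gamma^+\hat u .
\]
If $v+\delta\ge\hat\delta$, this gives $v\le28\Gamma^+\hat\delta\hat u$. Otherwise $v<\hat\delta-\delta\le6\alpha\Gamma^-$ by Lemma \ref{lem:pess}. This proves (c).\qed

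\section{Proof of Lemma \ref{lem:est}}\label{app:est}
In this proof $\Sigma$ and $\hat\theta$ belong to epoch $h+1$, and sums over $t$ run over its first $2n$ rounds. The quantities $n,\kappa,\beta,M_n,\pi^+$ and $\Gamma^+$ belong to epoch $h$.

\medskip\noindent{\bf The design.} Condition on the history at the end of epoch $h$. Since $q_h\le1/2$, we have $S(\pi_{h+1})\succeq\frac12S(\pi^+)$. By (F3), with probability at least $1-e^{-x}$,
\[
nS(\pi^+)\preceq2nS(\pi_{h+1})\preceq2\sum_t\phi(t)\phi(t)^\dag+2(\log d+x)\I\preceq2(1+x)\Sigma .
\]
So the smallest $\Gamma^0\ge1$ with $nS(\pi^+)\preceq2\Gamma^0\Sigma$ is conditionally light. Let $\Lambda=4\Gamma^0+2\Gamma^+$. Lemma \ref{lem:opt}(a) gives $M_n\preceq\Lambda\Sigma$, and hence
\begin{equation}
\Sigma^{-1}\preceq\Lambda M_n^{-1},\qquad\E[\Lambda\mid\mathcal H_h]\le24.\label{eq:design}
\end{equation}

\medskip\noindent{\bf The noise.} Let $\mathcal D$ be generated by the history at the end of epoch $h$ and all pairs $(Z(t),A(t))$ of epoch $h+1$. The policy is fixed during that epoch, so its later pairs are conditionally independent of its earlier pairs and noise. Therefore each $\eta(t)$ is still $1$-subGaussian given $\mathcal D$ and the earlier noise. Put $\zeta=\Sigma^{-1/2}\sum_t\phi(t)\eta(t)$. Since $\sum_t\phi(t)\phi(t)^\dag\preceq\Sigma$, the variable $\langle f,\zeta\rangle$ is $1$-subGaussian given $\mathcal D$, for every $\mathcal D$-measurable unit vector $f$. For $J$ such vectors,
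\[
\E\Big[\max_j\langle f_j,\zeta\rangle^2\Bigm|\mathcal D\Big]\le\min\{d,\,2\log(2J)+2\}\le5\min\{d,\log(2J)\}.
\]
The bound $d$ comes from $\|\zeta\|^2$, and the other from integrating the tail bound $2Je^{-x/2}$.

We have $\Sigma^{1/2}(\hat\theta-\theta_*)=\zeta-\rho\Sigma^{-1/2}\theta_*$, and the last vector has norm at most $m\sqrt\rho$. Let $p_c$ be the probability of context $c$, and define
\[
\xi=\sum_cp_c\max_j\frac{\langle\phi(c,j),\hat\theta-\theta_*\rangle^2}{\|\phi(c,j)\|^2_{\Sigma^{-1}}},
\]
with $0/0=0$. Then $\E[\xi\mid\mathcal D]\le10\min\{d,\log(2J)\}+2m^2\rho\le10\ell$.

\medskip\noindent{\bf Conclusion.} Clipping to $[0,1]$ cannot increase the error. By the Cauchy--Schwarz inequality and \eqref{eq:design}, every $\pi$ satisfies
\[
|\hat r_{h+1}(\pi)-r(\pi)|\le\sqrt{\xi\tr(\Sigma^{-1}S(\pi))}\le\sqrt{U_h(\pi)\,\frac{2\xi\Lambda}{\kappa n}}\le\frac15U_h(\pi)+\frac{5\xi\Lambda}{2\kappa n}.
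\]
Let $N_h$ be the last term. As $\Lambda$ is $\mathcal D$-measurable, $\E[N_h\mid\mathcal H_h]\le600\ell/(\kappa n)=600\beta$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In all the instances below, the costs are deterministic functions of the context and the action. Any further actions are copies of those described.

\medskip\noindent{\bf A hidden constraint.} For (a) and (b), the contexts are pairs $c=(x,y)\in\{\pm1\}^K\times\{\pm1\}^K$, and the actions are $j\in\{-1,0,1\}$. The reward is $|j|$ without noise: take $\theta_*$ to be a fixed unit vector and $\phi(c,j)=|j|\theta_*$. Let $0<\gamma\le1/2$. Under $\Prob_0$ the $2K$ coordinates of a context are independent uniform signs. Under $\Prob_k$, $k\in[K]$, the only change is that $\E y_k=2\gamma$. The cost functions will be the same under all these laws.

We claim that if $8\gamma^2\tau\le\log K$, then some $k\in[K]$ satisfies
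\begin{equation}
\E_k\left[\sum_{t=1}^\tau\big(1-A(t)x_k(t)\big)\right]\ge\frac\tau7.\label{eq:hidden}
\end{equation}
The likelihood ratio of the first $\tau$ rounds is $\Lambda_k=\prod_{t\le\tau}(1+2\gamma y_k(t))$. It satisfies $\E_0\Lambda_k^2=(1+4\gamma^2)^\tau\le\sqrt K$. Under $\Prob_0$, the signs $x_k(t)$ are independent of one another and of all the $\Lambda_k$. Since $|A(t)|\le1$, the Cauchy--Schwarz inequality gives
\[
\frac1K\sum_k\E_k[A(t)x_k(t)]=\frac1K\E_0\Big[A(t)\sum_k\Lambda_kx_k(t)\Big]\le\frac1K\Big(\sum_k\E_0\Lambda_k^2\Big)^{1/2}\le K^{-1/4}<\frac67 .
\]
Summing over $t$ proves the claim.

\medskip\noindent{\bf Part (a).} Let $\gamma=\min\{\delta,\sqrt{\log K/(8\tau)}\}$ and
\[
W^{(k)}(c,j)=\frac{y_k}2-\gamma jx_k-(\delta+\gamma)\,\mathbb I(j=0)\in[-1,1].
\]
Under $\Prob_k$, action $0$ has margin at least $\delta$ in every constraint. The policy $j=x_k$ has reward $1$ and mean cost $0$ in every constraint. So $r^*=1$, and $\mathcal R(\tau)$ is the expected number of times action $0$ is played. For the $k$ in \eqref{eq:hidden},
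\[
\mathcal V_{\max}(\tau)\ge\sum_{t=1}^\tau\bar w_t^{(k)}\ge\frac{\gamma\tau}7-2\delta\,\mathcal R(\tau).
\]
This proves (a), since $7\sqrt8<20$.

\medskip\noindent{\bf Part (b).} Let $\gamma=14\delta$ and $W^{(k)}(c,j)=y_k/2-\gamma jx_k-\delta$. These costs lie in $[-1,1]$ because $\delta\le1/30$. Under $\Prob_k$, the policy $j=x_k$ has mean cost $-\delta$ in every constraint. The condition on $\tau$ is exactly $8\gamma^2\tau\le\log K$. So \eqref{eq:hidden} gives $\mathcal V_{\max}(\tau)\ge\gamma\tau/7-\delta\tau=\delta\tau$.

\medskip\noindent{\bf Part (c).} Let all costs be $-1$ and the noise be standard Gaussian. Put $s=\min\{d-1,\lfloor\log_2J\rfloor\}$, $b=\lfloor(d-1)/s\rfloor$ and $\gamma=\sqrt{bs/\tau}$. Then $d/4\le bs\le d-1$ and $s\ge\frac12\min\{d,\log J\}$. Contexts are uniform on $[b]$, and actions are vectors $j\in\{\pm1\}^s$. Choose orthonormal vectors $f_0$ and $f_{c,i}$ for $c\in[b]$, $i\in[s]$. For $\omega\in\{\pm1\}^{b\times s}$, let
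\[
\phi(c,j)=\frac1{\sqrt2}\Big(f_0+\frac1{\sqrt s}\sum_ij_if_{c,i}\Big),\qquad\theta_*=\frac1{\sqrt2}\Big(f_0+\gamma\sum_{c,i}\omega_{c,i}f_{c,i}\Big).
\]
Since $\tau\ge d^2$, we have $\gamma^2bs\le1$, and Assumption \ref{as:r} holds with $m=1$.

Flipping one sign $\omega_{c,i}$ moves the mean rewards in context $c$ by $\gamma/\sqrt s$ and changes nothing else. The two laws of the history are therefore at Kullback--Leibler divergence at most $\tau\gamma^2/(2bs)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, given $c(t)=c$, coordinate $i$ of $A(t)$ thus differs from $\omega_{c,i}$ with probability at least $1/4$. Each such coordinate loses $\gamma/\sqrt s$ in reward. So for some $\omega$,
\[
\mathcal R(\tau)\ge\frac{\tau\gamma\sqrt s}4\ge\frac{\sqrt{ds\tau}}8\ge\frac1{12}\sqrt{d\tau\min\{d,\log J\}}.
\]
This completes the proof.\qed

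\section{Proof of Corollary \ref{cor:hp}}\label{app:hp}
As in Section \ref{sec:proof}, take $\delta$ to be the largest margin. If round $\tau$ lies in epoch $h+1$, then $b_h\le C\psi(\tau)$. The regret bound follows by summing \eqref{eq:perround}.

Put $s_h=n_h\alpha_hb_h$. Consider the event that, for every $h$:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_h^-\le b_h$, and $\Gamma_h^+\le b_h$ if $q_h<1$;
\item for every $k$, all partial sums of $W^{(k)}(c(t),A(t))-w^{(k)}(\pi_{h+1})$ within epoch $h+1$ are at most $3s_h$.
\end{enumerate}
For a given $h$, (i) fails with probability at most $8e^{1-b_h}$. Epoch $h+1$ has $4n_h$ rounds, so by (F1), (ii) fails with probability at most $Ke^{-Lb_h}\le e^{1-b_h}$. Since $\sum_h9e^{1-b_h}<\chi$, the event has probability at least $1-\chi$. We work on it from now on.

By \eqref{eq:cost} and $\hat\delta\hat u\ge\alpha$,
\[
w^{(k)}(\pi_{h+1})\le6\alpha_hb_h-\min\{132\alpha_hb_h,\delta\}.
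\]
We have $1\le b_{h+1}/b_h\le1.3$. So $\alpha_hb_h$ decreases to zero and $\sqrt2\le s_{h+1}/s_h\le2$. Let $h_0$ be the first $h$ with $132\alpha_hb_h\le\delta$. For $h\ge h_0$ we get $w^{(k)}(\pi_{h+1})\le-126\alpha_hb_h$, and in particular $v(\pi_{h+1})=0$.

Now consider the realized cost of type $k$. Epochs $0,\dots,h_0$ contribute at most $2+27\sum_{h<h_0}s_h\le68s_{h_0}$. For $h\ge h_0$, the whole of epoch $h+1$ contributes at most $-501s_h$, and any initial part of it contributes at most $3s_h$. If $\tau$ lies in epoch $h+1$ with $h>h_0$, the cumulative cost is therefore at most $(68-501+6)s_{h-1}<0$.

Finally, suppose $\tau\ge CL\psi(\tau)^2/\delta^2$ with $C$ large enough. Then $\tau$ lies in an epoch $h+1$ with $h\ge1$, and $\alpha_{h-1}\le4\sqrt{L/\tau}$ by \eqref{eq:time}. Hence $132\alpha_{h-1}b_{h-1}\le\delta$, which means $h>h_0$.\qed

\end{document}
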